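# Iterated Scaled PCA: How Far Can Rescaling Take One Principal Component?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Scaled PCA (s-PCA) rescales each predictor once, by its slope on the target, before extracting a principal component. We ask what the best rescaling can achieve and how to find it, and we propose an iterated s-PCA. If some rescaling makes the least squares fit the first principal component, with a simple top eigenvalue, then the iteration with a small enough step converges to that fit. In a factor model with a long enough sample, it recovers the target's factor whenever any rescaling with a non-vanishing relative eigenvalue gap does. The s-PCA can fail in such cases. With $N$ predictors, $r\to\infty$ factors, independent standard normal loadings and $N/r\to\alpha$, we find a sharp threshold $\alpha_*\in(6.6,14)$, given by a variational formula. Above it the iterated s-PCA is consistent. Below it no rescaling is.

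JEL codes: C22, C38, C53

Keywords: Forecasting, PCA, Supervised Learning, Phase Transition

## 1 Introduction

Principal components depend on the units in which the predictors are measured. Huang, Jiang, Tong, and Zhou (2019) turn this dependence into a forecasting tool. Their s-PCA multiplies each standardized predictor by its slope on the target, so that the first principal component leans toward what matters for the forecast. They display two sets of $R^2$s, those of the predictors with the target and those of the predictors with the extracted factor, and they observe that scaling moves the second set toward the first.

In this paper, we ask how far this idea can go. Can some rescaling make the first principal component equal to the factor that drives the target? If so, can it be found from the data?

Our method keeps comparing the two sets of $R^2$s. It raises the weight of a predictor whose $R^2$ with the target is high relative to its $R^2$ with the current factor, lowers the other weights, and extracts the factor again. It does not estimate the number of factors.

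Theoretically, we show that this iterated s-PCA competes with every rescaling that has an eigenvalue gap, including rescalings that depend on unobserved quantities. For any data set in which such a rescaling reproduces the least squares fit, the iterates converge to that fit, provided the step is small enough. With noise, an oracle inequality bounds the error by that of any competing rescaling divided by its relative gap, plus explicit remainders.

We then consider two applications. The first has two factors and meets the assumptions of Huang et al. (2019). The PCA and the s-PCA are both inconsistent there, so the one-component consistency claim in their Proposition 2.1 does not hold as stated. The iterated s-PCA is consistent. The second application has many factors, standard normal loadings and a long sample. Here we determine exactly how many predictors per factor are needed before any rescaling works, and we show that the iteration needs no more. Weights computed from exact marginal slopes fail at every fixed ratio.

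Our study is related to the work on supervised factor extraction. The published s-PCA paper (Huang, Jiang, Li, Tong, and Zhou, 2022) treats weak factors using several components. Bai and Ng (2008) select predictors, Giglio, Xiu, and Zhang (2023) alternate selection and projection, and Hounyo and Li (2026) combine that procedure with scaling. Each of these papers studies a given rule, whereas we compare against all rescalings. Lu and Li (2020) and Luo, Alghamdi, and Lu (2019) give sharp results for weighted spectral methods in phase retrieval, where each weight is a function of one measurement. Our weights may depend on the whole panel, which is what permits consistency at a fixed ratio.

Our study is also related to semidefinite programming. The iteration is a multiplicative weights method (Cesa-Bianchi, Mansour, and Stoltz, 2007; Arora, Hazan, and Kale, 2012), and its basic entropy inequality is standard. A successful rescaling is a dual certificate of the kind used for PhaseLift (Candès, Strohmer, and Voroninski, 2013), with the added requirement that all multipliers be nonnegative. Abbasi, Salehi, and Hassibi (2019) report a threshold for PhaseLift without that requirement. We do not use their result.

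Section 2 presents the method and its guarantees, Section 3 gives the applications, and Section 4 concludes. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Iterated s-PCA

Let $x_1,\dots,x_N\in\mathbb R^T$ be the predictors and let $y\in\mathbb R^T$ be the target, shifted by the forecast horizon. All are demeaned and have unit length, so the marginal slopes are $\beta_i=x_i'y$.

A *scaling* is a probability vector $w\in\mathbb R^N$, which multiplies predictor $i$ by $\sqrt{w_i}$. Its first principal component $f(w)$ is a unit leading eigenvector of
$$M(w)=\sum_iw_ix_ix_i',$$
with ties broken arbitrarily. Write $\mu_1(w)\ge\mu_2(w)$ for the two largest eigenvalues and $\kappa(w)=1-\mu_2(w)/\mu_1(w)$ for the relative gap. The PCA uses $w_i=1/N$, and the s-PCA uses $w_i\propto\beta_i^2$.

Fix a step $\eta\in(0,1/2]$ and start from $w^1_i=1/N$. In round $k$, compute $f_k=f(w^k)$ and $\rho_{ik}=x_i'f_k$, and set
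$$c_k=\frac{\sum_iw_i^k\beta_i^2}{\sum_iw_i^k\rho_{ik}^2},\qquad w_i^{k+1}=w_i^k\left[1+\eta\left(\beta_i^2-c_k\rho_{ik}^2\right)\right].\tag{1}$$
Since $c_k=y'M(w^k)y/\mu_1(w^k)\le1$, the weights stay positive and sum to one. After $K$ rounds, the *iterated s-PCA factor* $\hat f$ is the $f_k$ with the largest $|f_k'y|$.

### 2.2 Analytical Comparison with s-PCA

Let $\hat y\ne0$ be the least squares fit of $y$ on all the predictors. No linear factor can have a higher $R^2$ than $\|\hat y\|^2$.

**Proposition 2.1.** *Suppose that $\hat y$ is a leading eigenvector of $M(w^*)$ for some scaling $w^*$ with $\kappa(w^*)>0$. If $\eta\le\kappa(w^*)/16$, then*
$$\sum_{k=1}^\infty\left[\|\hat y\|^2-(f_k'y)^2\right]\le\frac{2\log N}{\eta\,\kappa(w^*)\,\mu_1(w^*)}.$$
*In particular, $f_k$ converges to $\hat y/\|\hat y\|$ up to sign.*

To see how this differs from the s-PCA, let the predictors be linearly independent, let every $\beta_i\ne0$, and write $\hat y=\sum_ib_ix_i$. Since $M(w)\hat y=\sum_iw_i\beta_ix_i$, the fit is an eigenvector exactly when $w_i\propto b_i/\beta_i$. The right weight is therefore the ratio of the multiple regression slope to the marginal slope, rather than the squared marginal slope. If all pairwise correlations and all $b_i$ are positive, the Perron–Frobenius theorem shows that these weights satisfy the hypothesis of Proposition 2.1.

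### 2.3 Asymptotic Consistency of Iterated s-PCA

When $N$ is large, the aim is to recover a signal $z\neq0$ rather than $\hat y$. For a unit vector $f$, define the loss and the noise level by
$$S(f)=1-\frac{(f'z)^2}{\|z\|^2},\qquad \nu^2=\max_w\frac{(y-z)'M(w)(y-z)}{\|z\|^2\mu_1(w)}.$$

**Proposition 2.2.** *For every scaling $w^*$ with $\kappa(w^*)>0$,*
$$S(\hat f)\le\frac1{\kappa(w^*)}\left[4S(f(w^*))+14\nu+16\eta+\frac{2\log N}{\eta K\|z\|^2\mu_1(w^*)}\right].$$

Now let the raw predictors and target be
$$X_i=G\lambda_i+u_i,\qquad Y=Z+e.\tag{2}$$
Here $G$ is the $T\times r$ matrix of factors. Its first column $Z$ drives the target, and the other columns are irrelevant to it. We take $x_i=X_i/\|X_i\|$, $y=Y/\|Y\|$ and $z=Z/\|Y\|$, and we call $f$ *consistent* if $S(f)\to_p0$. Matrix norms are operator norms.

**Assumption 2.1.** *As $N,T\to\infty$:*

*(i) $\|G'G/T-I_r\|\to_p0$ and $\|e\|^2=O_p(T)$.*

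*(ii) $\max_i|x_i'e|=o_p(\sqrt{T/r})$.*

*(iii) With probability tending to one, $\min_i\|P_Gx_i\|$ exceeds a positive constant, where $P_G$ projects on the columns of $G$.*

*(iv) $\eta\to0$ and $\eta K/(r\log N)\to\infty$.*

If the factors and target innovations are i.i.d. standard normal and $e$ is independent of the predictors, then (i) and (ii) hold when $r\log N=o(T)$.

**Corollary 2.1.** *Let Assumption 2.1 hold. Suppose that $f(w^*)$ is consistent for some sequence of scalings $w^*$ whose relative gaps exceed a positive constant with probability tending to one. Then $\hat f$ is consistent. The scalings $w^*$ may depend on the data and on unobserved quantities.*

## 3 Applications

### 3.1 Two Factors

Let $r=2$ and $\log N=o(T)$, and let all factors and errors in (2) be independent standard normal. Take $\lambda_i=(\cos\phi_i,\sin\phi_i)'$, where $\phi_i$ equals $15^\circ$, $-45^\circ$ and $90^\circ$ for fractions $2/7$, $1/7$ and $4/7$ of the predictors. Then $N^{-1}\sum_i\lambda_i\lambda_i'$ tends to a positive diagonal matrix, and the assumptions of Huang et al. (2019) hold.

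When $\max_iw_i=O_p(1/N)$, the idiosyncratic part of $M(w)$ vanishes. The first component is then determined by $\sum_iw_i\lambda_i\lambda_i'$, which gives three outcomes.

- For the PCA this matrix tends to $\mathrm{diag}(0.338,0.662)$, so the irrelevant factor is extracted.
- The s-PCA weights are asymptotically proportional to $\cos^2\phi_i$. The off-diagonal entry is then proportional to $2\cos^315^\circ\sin15^\circ-1/4>0$, so the s-PCA factor tends to a fixed mixture of both factors.
- Equal weights on the first two groups, and none on the third, give $\mathrm{diag}(0.789,0.211)$. By Corollary 2.1 the iterated s-PCA, tuned as in Assumption 2.1(iv), is consistent.

### 3.2 Many Factors

Let $m$ and $g$ be independent standard normal variables, and define
$$\frac1{\alpha_*}=\sup_{w}\ \min\left\{\mathbb E\left[wm^2-\frac w{1-w}\right],\ \frac{(\mathbb E[wmg])_+^2}{\mathbb E[w^2m^2]}\right\}.\tag{3}$$
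The supremum is over nonzero measurable functions $w=w(m,g)$ with values in $[0,1)$. The first term measures the ability to lift $Z$ above the other factors. The second measures the ability to cancel their contamination.

**Proposition 3.1.** *We have $6.6<\alpha_*<14$. Let Assumption 2.1 hold, let the $\lambda_i$ be independent $N(0,I_r)$, and let $\|(u_1,\dots,u_N)\|^2=o_p(NT)$. Suppose that $r\to\infty$ and $N/r\to\alpha\in(0,\infty)$.*

*(a) If $\alpha<\alpha_*$, there is $c>0$ such that, with probability tending to one, $S(f(w))\ge c$ for all scalings $w$ simultaneously.*

*(b) If $\alpha>\alpha_*$, the iterated s-PCA factor is consistent.*

*(c) Let $m_i$ be the loading of predictor $i$ on $Z$. For every $\alpha$, a scaling that is a function of $(m_i,\|\lambda_i\|)_{i\le N}$ alone has $S(f(w))\ge(1+\sqrt\alpha)^{-2}-o_p(1)$.*

With nonrandom idiosyncratic variances, part (c) covers the s-PCA and marginal screening computed from population slopes. A rough quadrature gives $\alpha_*\approx10.8$, but only the stated bounds are proved.

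The threshold is a limit on one-component methods and does not restrict forecasting in general. In this regime $N/T\to0$, so a regression on all the predictors is also available.

## 4 Conclusion

Rescaling by marginal slopes does not exhaust what rescaling can do. Under our assumptions, repeatedly comparing the predictors' $R^2$s with the target and with the factor succeeds whenever a rescaling with an eigenvalue gap succeeds. For standard normal loadings, this happens above $\alpha_*$ predictors per factor and is impossible below. Our results concern in-sample recovery of the factor. We have not tested the method on data, and the smallest attainable loss below the threshold remains open.

## Appendix A: Proofs for Section 2

Write $M^*$, $\mu$ and $\kappa$ for $M(w^*)$, $\mu_1(w^*)$ and $\kappa(w^*)$. Let $E^*$ denote averaging over $i$ with weights $w^*$, and put $d_{ik}=\beta_i^2-c_k\rho_{ik}^2\in[-1,1]$.

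We have $\log(1+t)\ge t-t^2$ for $t\ge-1/2$. Also $E^*\log(w_i^{K+1}/w_i^1)\le\log N$. Hence
$$\sum_{k\le K}\left(E^*d_{ik}-\eta E^*d_{ik}^2\right)\le\frac{\log N}\eta.\tag{4}$$
If $\sigma_k$ is the squared sine of the angle between $f_k$ and $f(w^*)$, then
$$E^*\rho_{ik}^2=f_k'M^*f_k\le\mu(1-\kappa\sigma_k).\tag{5}$$

**Proof of Proposition 2.1.** Let $R=\|\hat y\|$ and choose signs so that $f_k'\hat y\ge0$. Since $\beta_i=x_i'\hat y$, we have $c_k\le R^2$ and $E^*\beta_i^2=\mu R^2$. Put $D_k=R^2-c_k(1-\sigma_k)$. By (5),
$$E^*d_{ik}\ge\mu\left(R^2-c_k+\kappa c_k\sigma_k\right)\ge\kappa\mu D_k.$$
Since $|d_{ik}|\le2|\beta_i-\sqrt{c_k}\rho_{ik}|$,
$$E^*d_{ik}^2\le4\mu\|\hat y-\sqrt{c_k}f_k\|^2=4\mu\left(R^2+c_k-2R\sqrt{c_k(1-\sigma_k)}\right)\le8\mu D_k.$$
Thus (4) gives $\sum_kD_k\le2\log N/(\eta\kappa\mu)$. Finally, $D_k\ge R^2\sigma_k=R^2-(f_k'y)^2$. ∎

**Proof of Proposition 2.2.** We may assume $\nu\le1$. Put $R=\|z\|$ and $S^*=S(f(w^*))$. For every $w$, the identity $f(w)=M(w)f(w)/\mu_1(w)$ and the Cauchy–Schwarz inequality give
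$$|f(w)'(y-z)|\le\nu R.\tag{6}$$
Hence $E^*\beta_i^2\ge\mu(f(w^*)'y)^2\ge\mu R^2(1-S^*-2\nu)$.

The triangle inequality gives $y'M(w)y\le\mu_1(w)R^2(1+\nu)^2$ for all $w$, so $c_k\le R^2(1+3\nu)$. With (5), we obtain
$$E^*d_{ik}\ge\mu R^2(\kappa\sigma_k-S^*-5\nu),\qquad E^*d_{ik}^2\le E^*|d_{ik}|\le8\mu R^2.$$
By (4), some $k\le K$ satisfies
$$\kappa\sigma_k\le S^*+5\nu+8\eta+\frac{\log N}{\eta K\mu R^2}.$$
For this $k$ we have $S(f_k)\le2\sigma_k+2S^*$. By (6) and the definition of $\hat f$, $S(\hat f)\le S(f_k)+4\nu$. ∎

**Proof of Corollary 2.1.** For every $w$,
$$\mu_1(w)\ge r^{-1}\mathrm{tr}(P_GM(w))\ge r^{-1}\min_i\|P_Gx_i\|^2.$$
Hence $\nu\le O_p(\sqrt r)\max_i|x_i'e|/\|Z\|\to_p0$. Also $1/\|z\|=O_p(1)$. Now apply Proposition 2.2. ∎

## Appendix B: Proof of Proposition 3.1

Symbols introduced below are local to this appendix.

### B.1 Reduction to the loadings

Put $n=r-1$, $\delta=1/\alpha$ and $\delta_*=1/\alpha_*$. Write $\lambda_i=(m_i,j_i')'$, let $J$ be the $N\times n$ matrix with rows $j_i'$, and let $\gamma$ be the first coordinate vector. For nonzero $w\ge0$, define $W=\mathrm{diag}(w)$ and
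$$A(w)=\sum_iw_i\lambda_i\lambda_i',\qquad\Delta(w)=\left\|\gamma-\frac{A(w)\gamma}{\|A(w)\|}\right\|.$$

Uniformly in $i$, both $\|\lambda_i\|^2/r$ and $\|X_i\|^2/(Tr)$ tend to one. Also $\|A(w)\|\ge\max_iw_i\|\lambda_i\|^2$, while the idiosyncratic errors satisfy
$$\|(u_1,\dots,u_N)W^{1/2}\|^2=o_p(Tr)\max_iw_i.$$
With $\tilde G=G(G'G)^{-1/2}$, it follows that, uniformly in $w$,
$$\|rM(w)-\tilde GA(w)\tilde G'\|=o_p(\|A(w)\|),\qquad z/\|z\|=\tilde G\gamma+o_p(1).\tag{7}$$
The matrix $I-M(w)/\mu_1(w)$ is a contraction that annihilates $f(w)$. Hence, uniformly in $w$,
$$S(f(w))\ge\Delta(w)^2-o_p(1).$$

By this inequality, (7), the Davis–Kahan theorem and Corollary 2.1, parts (a) and (b) follow once the following statements hold with probability tending to one.

**(a′)** If $\delta>\delta_*$, then $\min_w\Delta(w)$ exceeds a positive constant.

**(b′)** If $\delta<\delta_*$, then $\gamma$ is the leading eigenvector of some $A(w)$ whose relative gap exceeds a positive constant.

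*Proof of (c).* Given $(m_i,\|\lambda_i\|)_{i\le N}$, the directions of the $j_i$ are independent and uniform. So $\|\sum_iw_im_ij_i\|^2$ has mean $\sum_iw_i^2m_i^2\|j_i\|^2$, and its variance is at most $2/n$ times the squared mean. By Cauchy–Schwarz,
$$\Big\|\sum_iw_im_ij_i\Big\|^2\ge(\delta-o_p(1))(\gamma'A\gamma)^2.$$
The left side is at most $\Delta^2\|A\|^2$, and $\gamma'A\gamma\ge(1-\Delta)\|A\|$. Thus $\Delta\ge(1+\sqrt\alpha)^{-1}-o_p(1)$. ∎

### B.2 A scalar problem

Define the convex function
$$\ell(Q)=\max_{0\le w<1}\left\{wQ-\frac w{1-w}\right\}=\left(\sqrt{Q_+}-1\right)_+^2.\tag{8}$$
Its derivative is Lipschitz. It equals $1-Q^{-1/2}$ for $Q>1$ and zero otherwise.

We first bound $\delta_*$. From (3) and (8), $\delta_*\le\mathbb E(|m|-1)_+^2<0.151$.

For a lower bound, consider the event $\{|3m+2g|>1.5\sqrt{13}\}$. Its probability is $P=0.13361\ldots$, and the integrals of $m^2$ and $mg$ over it are $U=0.40261\ldots$ and $V=0.17933\ldots$. Take $w=1-\sqrt{P/U}$ on this event and zero elsewhere. The two terms in (3) are then $(\sqrt U-\sqrt P)^2>0.072$ and $V^2/U>0.079$.

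Hence $1/14<\delta_*<0.151$. Extra predictors can always be given weight zero, so it suffices to prove (a′) and (b′) for $1/14<\delta<0.155$. We assume this range from now on.

With $\|\cdot\|_2$ the norm in $L^2(m,g)$, let
$$L=\min\left\{\mathbb E\,\ell(m^2+m\zeta):\ B\ge0,\ \|\zeta-Bg\|_2\le B\sqrt\delta\right\}.$$

**Lemma B.1.** *There are $B,\tau>0$ and functions $w,a,\xi,p$ of $(m,g)$ such that*
$$w=\ell'(m^2+Bm\xi),\qquad a=wm,\qquad\xi=g-\tau a,\qquad p=\frac w{1-w},$$
$$\tau^2\mathbb Ea^2=\tau\,\mathbb E[ag]=\delta,\qquad L=\mathbb E\,\ell(m^2+Bm\xi)=\mathbb Ep^2,\qquad\omega:=\mathbb E[wm^2]=\mathbb Ep+L.$$
*Moreover, $L<\delta$ if $\delta>\delta_*$, and $L>\delta$ if $\delta<\delta_*$.*

*Proof.* Write $\zeta=B(g-d)$ with $\|d\|_2^2\le\delta$. The functional $\mathbb E(m(g-d))_+$ attains its minimum on this ball. The minimum is positive, because vanishing would force $\|d\|_2^2\ge1/2$. Since $\ell(Q)\ge Q_+/2-1$, the objective is coercive, and a minimizer $(B,\zeta)$ exists.

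Next, $L>0$. Otherwise $B>0$ and $|d|\ge|g|$ on $\{|m|>1,\ mg>0\}$, which gives $\|d\|_2^2>0.158$. So $w=\ell'(m^2+m\zeta)$ and $a=wm$ are nonzero.

The feasible set is a cone, so optimality gives $\mathbb E[a\zeta]=0$ and $\mathbb E[ag]\ge\sqrt\delta\|a\|_2$. If $B=0$, then $a$ would depend on $m$ alone, contradicting the last inequality. Hence $B>0$. The chain
$$0=\mathbb E[a\zeta]\ge B\left(\mathbb E[ag]-\sqrt\delta\|a\|_2\right)\ge0$$
then forces $\zeta=B(g-\tau a)$ with $\tau=\sqrt\delta/\|a\|_2$, and $\tau\mathbb E[ag]=\delta$.

Where $w>0$ we have $m^2+m\zeta=(1+p)^2$. This gives $L=\mathbb Ep^2$ and $\omega=\mathbb E[w(1+p)^2]=\mathbb Ep+L$.

For this $w$, the two terms in (3) equal $L$ and $\delta$, so $\min(L,\delta)\le\delta_*$. Conversely, if both terms exceed $\delta$ for some $\tilde w$, then (8) gives
$$L\ge\mathbb E\left[\tilde wm^2-\frac{\tilde w}{1-\tilde w}\right]+B\left(\mathbb E[\tilde wmg]-\sqrt\delta\|\tilde wm\|_2\right)>\delta.\qquad∎$$

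The next lemma will exclude a competing eigenvalue created by the data dependence of the weights.

**Lemma B.2.** *If $L>\delta$, there is $c\in\mathbb R$ with $\mathbb E[p(\xi-ca)^2+c^2a^2]<\omega$.*

*Proof.* Put $k=\tau+c$. Using $pw=p-w$ and Lemma B.1, the left side equals $\mathbb Ep+\delta+\Theta$, where
$$\Theta=\mathbb E\left[p(g^2-1)-2kpmg+k^2pwm^2\right].$$
It suffices to find $k$ with $\Theta\le0$.

*Step 1: a bound on $\tau$.* Let $\varphi$ and $\Phi$ be the normal density and distribution function. We have
$$\mathbb E(|m|-1/|m|)_+^2=4\left[\varphi(1)-\Phi(-1)\right]<1/3.$$
Hence $L=\mathbb E[wm^2-p]\le\mathbb E[w(m^2-1)]\le\|a\|_2/\sqrt3$, and
$$\tau\le\tau L/\delta\le(3\delta)^{-1/2}<2.2.\tag{9}$$

*Step 2: level sets.* For $0<s<1$, put $t=(1-s)^{-2}$ and $\sigma_s^2=1-(1-s)^2$. Then
$$\{w>s\}=\{Q_s>t\},\qquad Q_s=(1-B\tau s)m^2+Bmg.$$
Let $k_s>0$ solve $(1-k_s^2)/(2k_s)=1/B-\tau s$. It satisfies $0<d\log k_s/ds\le\tau$.

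The variables $z_1=(m+k_sg)/\sqrt{1+k_s^2}$ and $z_2=(g-k_sm)/\sqrt{1+k_s^2}$ are independent standard normal, and
$$\{w>s\}=\{z_1^2-k_s^2z_2^2>2k_st/B\}.$$
Let $P$, $P_2$ and $V$ be the integrals of $1$, $z_2^2$ and $mg$ over this event. The integrals of $g^2$ and $m^2$ over it are $k_sV+P_2$ and $V/k_s+P_2$.

The function $e^{x/2}\Pr(z_1^2>x)$ decreases in $x$. So on this event, the density of $z_2$ is the $N(0,(1+k_s^2)^{-1})$ density times a decreasing function of $z_2^2$. Therefore $P_2\le P/(1+k_s^2)$. The integral of $z_1^2$ is at least $P$, so $V\ge0$.

Since $p=\int_0^wt\,ds$ and $pw=\int_0^wt\sigma_s^2\,ds$,
$$\Theta=\int_0^1t\left\{V\left(k_s-2k+\frac{k^2\sigma_s^2}{k_s}\right)+P_2(1+k^2\sigma_s^2)-P\right\}ds.$$
Choose $k=\inf_sk_s/\sigma_s$ and put $y_s=k_s/k\ge\sigma_s$. The last two terms then have a nonpositive sum. Also $\int_0^1V\,ds=\mathbb E[ag]=\delta/\tau$. Hence
$$\frac\Theta k\le\int_0^1tV\,(y_s-1)\left(1-\frac{\sigma_s^2}{y_s}\right)ds-\frac\delta\tau.\tag{10}$$

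*Step 3: a pointwise bound.* We claim that
$$(y_s-1)\left(1-\frac{\sigma_s^2}{y_s}\right)\le\frac{s^2}{2.2(1-s)}.\tag{11}$$
The left side is nonpositive if $y_s\le1$.

Suppose $y_s>1$. We have $y_s=\sup_{s'}\sigma_{s'}k_s/k_{s'}$, and only $s'<s$ can give a value above one. Since $\sigma_{s'}e^{-2.2s'}\le(2.2e)^{-1/2}<e^{-0.88}$, (9) gives $y_s\le e^{2.2x}$ with $x=s-0.4\in(0,0.6)$.

The left side of (11) increases in $y_s\ge1$, so it is at most
$$2(\cosh2.2x-1)+2.2x(1-s)^2\le5.62x^2+2.2x(0.6-x)^2.$$
Multiply by $1-s=0.6-x$, and use $x(0.6-x)\le0.09$ and $x(0.6-x)^3<0.0137$. The result is at most $0.51x+0.031$, which is less than $(0.4+x)^2/2.2$. This proves (11).

*Step 4: integration.* Let $h$ be the density of $Q_s$ at $t$. Differentiating $\Pr(\theta Q_s>t)$ at $\theta=1$ shows that the integral of $(m^2+g^2)/2$ over $\{w>s\}$ is $P+th$. Hence $V\le P+th$.

Since $Q_s$ decreases in $s$, we have $-dP/ds\ge h\,dt/ds=2th/(1-s)$. Consequently,
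$$\int_0^1\frac{tVs^2}{1-s}\,ds\le\int_0^1\frac{s}{1-s}\,tP\,ds+\frac12\int_0^1\frac{s^2}{(1-s)^2}\left(-\frac{dP}{ds}\right)ds=\frac L2+\frac L2.$$
By (9), (10) and (11), $\Theta/k\le L/2.2-\delta/\tau<0$. ∎

### B.3 A convex program

Let $\langle\cdot,\cdot\rangle_N$ and $\|\cdot\|_N$ be the inner product and norm on $\mathbb R^N$ normalized by $N$. Put
$$H(\zeta)=\frac1N\sum_i\ell(m_i^2+m_i\zeta_i).$$
Call $v\in\mathbb R^n$ *$\varepsilon$-typical* if $|\|v\|-B|<\varepsilon$ and the empirical law of $(m_i,j_i'v)$ is at Wasserstein-2 distance less than $\varepsilon$ from the law of $(m,B\xi)$.

**Lemma B.3.** *We have $\min_{\|v\|\le B+1}H(Jv)\le L+o_p(1)$. For each $\varepsilon>0$ there is $\varepsilon'>0$ such that, with probability tending to one, every $v$ with $\|v\|\le B+1$ and $H(Jv)\le L+\varepsilon'$ is $\varepsilon$-typical.*

*Proof.* Condition on $(m_i)$. We use the convex Gaussian min-max theorem (Thrampoulidis, Oymak, and Hassibi, 2015), in the form with additional variables given by Miolane and Montanari (2021). For compact $\mathcal S$ and continuous $\psi$, let
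$$\Psi=\min_{(v,\zeta)\in\mathcal S}\{\psi(\zeta)+2\|Jv-\zeta\|_N\},$$
$$\tilde\Psi=\min_{(v,\zeta)\in\mathcal S}\left\{\psi(\zeta)+2\left(\big\|\zeta-\|v\|\mathbf g\big\|_N+\mathbf h'v/\sqrt N\right)_+\right\},$$
where $\mathbf g\in\mathbb R^N$ and $\mathbf h\in\mathbb R^n$ are independent standard normal. Writing the norm in $\Psi$ as a maximum over a ball, the theorem gives $\Pr(\Psi<x)\le2\Pr(\tilde\Psi\le x)$. If $\mathcal S$ and $\psi$ are convex, it also gives $\Pr(\Psi>x)\le2\Pr(\tilde\Psi\ge x)$.

Let $\mathbf a$ and $\boldsymbol\xi$ collect the functions $a$ and $\xi$ evaluated at $(m_i,\mathbf g_i)$. Let
$$\mathcal S_0=\{\|v\|\le B+1,\ \|\zeta\|_N\le2(B+1)\}.$$
With probability tending to one, $H$ is 2-Lipschitz for $\|\cdot\|_N$ and $\|J\|\le2\sqrt N$.

For the first claim, take $\mathcal S=\mathcal S_0$ and $\psi=H$, so that $\min_vH(Jv)\le\Psi$. The point $v=-B\mathbf h/\|\mathbf h\|$, $\zeta=B\boldsymbol\xi$ gives $\tilde\Psi\le L+o_p(1)$.

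For the second claim, suppose that $(v,\zeta)\in\mathcal S_0$, with $b=\|v\|$, satisfies
$$H(\zeta)\le L+\varepsilon',\qquad\|\zeta-b\mathbf g\|_N\le b\sqrt\delta+\varepsilon'.$$
Convexity of $H$ at $B\boldsymbol\xi$ and $\mathbb E[a\xi]=0$ give $\langle\mathbf a,\zeta\rangle_N\le\varepsilon'+o_p(1)$. By Lemma B.1,
$$\|\zeta-b\boldsymbol\xi\|_N^2=\|\zeta-b\mathbf g\|_N^2+2b\tau\langle\mathbf a,\zeta-b\mathbf g\rangle_N+b^2\tau^2\|\mathbf a\|_N^2\le O(\varepsilon')+o_p(1).$$
Hence $\mathbb E\,\ell(m^2+bm\xi)\le L+O(\sqrt{\varepsilon'})+o_p(1)$. This convex function of $b$ has zero derivative at $B$ and is strictly convex near $B$. So for small $\varepsilon'$, $b$ is close to $B$ and $\zeta$ is close to $B\boldsymbol\xi$.

Now let $\mathcal S$ consist of the points of $\mathcal S_0$ that have $H(\zeta)\le L+\varepsilon'$ and fail the definition of $\varepsilon$-typical with $\zeta$ in place of $Jv$. Take $\psi=0$. The preceding paragraph shows that $\tilde\Psi>\varepsilon'$ with probability tending to one. So $\Psi>0$ with probability tending to one, which is the claim. ∎

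### B.4 Proof of (a′)

Here $L<\delta$. Choose $\theta>1$ with $\mathbb E\,\ell(\theta(m^2+Bm\xi))\le\delta$. Let $v$ minimize $H(Jv)$ over $\|v\|\le B+1$, and put $Q_i=m_i^2+m_ij_i'v$.

We need the limiting spectrum of $n^{-1}J'WJ$ for data-dependent $w\in[0,2]^N$. Suppose first that $w$ is deterministic and that its empirical law tends to $\pi$, which is not the point mass at zero. The spectral distribution then has a limit depending only on $\pi$ and $\alpha$ (Silverstein and Bai, 1995).

Let $w_+=\max\mathrm{supp}\,\pi$. For $x$ above the limiting support, let $s(x)$ be the limiting Stieltjes transform. By Silverstein and Choi (1995), $t=-1/s(x)$ lies outside $\mathrm{supp}\,\pi$, and $x=\psi(t)$, where
$$\psi(t)=t+\alpha t\int\frac{w}{t-w}\,d\pi(w).$$
Since $t$ is continuous in $x$ and tends to infinity with $x$, we have $t>w_+$. So the right end of the support is at least $\inf_{t>w_+}\psi(t)$.

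The same limit holds for data-dependent weights. The average of a Lipschitz function over the singular values of $n^{-1/2}W^{1/2}J$ is $O(1/n)$-Lipschitz in $J$. Its deviations from the mean therefore have probability at most $2e^{-cn^2}$ (Guionnet and Zeitouni, 2000). A sup-norm net of $[0,2]^N$ has $e^{O(n)}$ points and $\|J\|^2=O(n)$, so the deviations vanish uniformly in $w$.

It suffices to argue along subsequences on which these limits, and those of Lemma B.3, hold almost surely. Take any weights, normalized so that $\|A(w)\|=n$. Then $w_i\le n/\|\lambda_i\|^2\le2$ eventually, and
$$\frac1n\sum_iw_iQ_i=\frac1n(1,v')A(w)\gamma\ge1-(B+2)\Delta(w).\tag{12}$$
Pass to a subsequence on which the empirical law of $w$ tends to some $\pi$. Since $\|J'WJ\|\le n$, we have $\inf_{t>w_+}\psi(t)\le1$. This also holds trivially when $\pi$ is the point mass at zero.

Fix $t>w_+$. For $w_i<t$, (8) gives
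$$\theta w_iQ_i\le t\,\ell(\theta Q_i)+\frac{tw_i}{t-w_i}.$$
The indices with $w_i>(t+w_+)/2$ form a vanishing fraction. They contribute $o(n)$ to $\sum_iw_iQ_i$, because Lemma B.3 makes the $Q_i$ uniformly integrable. Therefore
$$\limsup\frac\theta n\sum_iw_iQ_i\le\inf_{t>w_+}\psi(t)\le1.$$
With (12), $\liminf\min_w\Delta(w)\ge(1-1/\theta)/(B+2)$. ∎

### B.5 Proof of (b′)

Here $L>\delta$. Set one predictor aside, label it $0$, and let $N$ and $J$ refer to the others. Give it weight $1/N$, and put $y_0=m_0j_0/N$. For $v\in\mathbb R^n$, define
$$w_i(v)=\ell'(m_i^2+m_ij_i'v),\qquad a_i(v)=m_iw_i(v).$$

Let $\hat v$ minimize $NH(Jv)+y_0'v$ over $\|v\|\le B+1$. The linear term is negligible. So by Lemma B.3, for each $\varepsilon$, $\hat v$ is $\varepsilon$-typical with probability tending to one. In particular it is interior, and
$$J'a(\hat v)+y_0=0.\tag{13}$$
Thus $\gamma$ is an exact eigenvector for the weights $(1/N,w(\hat v))$, with eigenvalue $N(\omega+o_p(1))$. Predictor $0$ changes the other eigenvalues by $O_p(1)$. It remains to show that, for some $\varepsilon_0>0$, the event
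$$\mathcal B(v)=\{\|J'W(v)J\|>N(\omega-\varepsilon_0)\}$$
has vanishing probability at $v=\hat v$.

*Step 1: removing the dependence on $\hat v$.* We use a Kac–Rice argument, a technique applied to empirical risk minimizers by Asgari, Montanari, and Saeed (2025), among others.

Condition on all the $m_i$, and assume that $\varsigma=|m_0|/N\in(0,1]$. Then $y_0$ has the $N(0,\varsigma^2I)$ density $\varphi_\varsigma$ and is independent of $J$. The map $v\mapsto J'a(v)$ is the Lipschitz gradient of a convex function. Its Jacobian is $J'DJ$, where $D=\mathrm{diag}(m_i^2\ell''(m_i^2+m_ij_i'v))\ge0$.

Equation (13) almost surely has at most one solution, because a convex conjugate is differentiable almost everywhere on its domain. By the area formula, the joint law of this solution and $J$, on the event that it exists, is
$$\varphi_\varsigma(J'a(v))\,\det(J'DJ)\;dv\;\Pr(dJ).\tag{14}$$
This measure has total mass at most one.

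Fix $v\neq0$ and rotate so that $J=(\tilde\xi,J_\perp)$, with $\tilde\xi=Jv/\|v\|$. Given $\tilde\xi$, the quantities $a$, $W$ and $D$ are fixed. The factor $\varphi_\varsigma$ changes the law of $J_\perp$ into a law $\Pr'$ whose columns are independent $N(0,C)$, where $C=(I+aa'/\varsigma^2)^{-1}$.

By the Cauchy–Binet formula, $\det(J'DJ)$ is a nonnegative combination of squared $n\times n$ minors of $J$. Under $\Pr'$, each squared minor is distributed as a constant times a product of independent $\chi^2_1,\dots,\chi^2_{n-1}$ variables. The second moment of this product is $n(n+1)/2\le n^2$ times its squared mean. The Minkowski and Cauchy–Schwarz inequalities give
$$\mathbb E'\left[1_{\mathcal B(v)}\det(J'DJ)\right]\le n\,{\Pr}'(\mathcal B(v))^{1/2}\,\mathbb E'\det(J'DJ).$$
By (14), it suffices to prove $\Pr'(\mathcal B(v))\le e^{-c'N}$, for some $c'>0$, uniformly over $\varepsilon$-typical configurations with $\varepsilon$ small.

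*Step 2: the conditional norm.* Write $J_\perp=C^{1/2}\tilde J$ with $\tilde J$ standard normal. The norm $\|W^{1/2}J\|$ is 1-Lipschitz in $\tilde J$. By Gaussian concentration, it is enough to show
$$\mathbb E'\|W^{1/2}J\|\le\sqrt{N(\omega-2\varepsilon_0)}+O(1).\tag{15}$$
Let $\Pi$ project orthogonally to $a$. Since $\|C^{1/2}-\Pi\|\le\varsigma/\|a\|=O(N^{-1/2})$, we may replace $C^{1/2}$ by $\Pi$.

Index the norm by unit vectors $z\in\mathbb R^N$ and $(u_1,u)\in\mathbb R\times\mathbb R^{n-1}$. Put $x=W^{1/2}z$ and $u_2=\|u\|$. Let $\mathbf g$ and $\mathbf h$ be independent standard normal vectors.

Add an independent standard normal multiple of $\|\Pi x\|\|u\|$ to the process $u_1x'\tilde\xi+(\Pi x)'\tilde Ju$. This does not lower its expected maximum. The Sudakov–Fernique inequality then bounds that expected maximum by the one for
$$u_1x'\tilde\xi+u_2\mathbf g'\Pi x+\|\Pi x\|\mathbf h'u.$$
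Dropping $\Pi$ in the middle term costs $O(1)$. So it remains to bound
$$Y=x'(u_1\tilde\xi+u_2\mathbf g)+u_2\|\Pi x\|\|\mathbf h\|.$$

Take $c$ from Lemma B.2, and let $\theta>1$. We have
$$2u_2\|\Pi x\|\|\mathbf h\|\le\theta^{-1}\|x-\theta cu_1a\|^2+\theta u_2^2\|\mathbf h\|^2.$$
Put $p_i^\theta=w_i/(1-w_i/\theta)$, which is bounded. Maximizing over all $z\in\mathbb R^N$ gives
$$2Y-\|z\|^2\le\sum_ip_i^\theta\left[u_1(\tilde\xi_i-ca_i)+u_2\mathbf g_i\right]^2+\theta c^2u_1^2\|a\|^2+\theta u_2^2\|\mathbf h\|^2.$$
The right side is a quadratic form in $(u_1,u_2)$, with a $2\times2$ matrix $\Xi$. Since $Y$ is positively homogeneous in $z$, we get $Y\le\|\Xi\|^{1/2}$ for unit $z$.

The entries of $\Xi$ have variance $O(N)$, and $\mathbb E\Xi$ is diagonal. As $N\to\infty$ and $\varepsilon\to0$, typicality makes the diagonal entries of $\mathbb E\Xi/N$ tend to
$$\mathbb E[p^\theta(\xi-ca)^2]+\theta c^2\mathbb Ea^2\qquad\text{and}\qquad\mathbb Ep^\theta+\theta\delta,$$
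where $p^\theta=w/(1-w/\theta)\le p$.

For $\theta$ close to one, the first limit is below $\omega$ by Lemma B.2. The second is below $\omega=\mathbb Ep+L$ because $L>\delta$. Fix such a $\theta$, and then take $\varepsilon_0$ and $\varepsilon$ small. This gives (15), and hence (b′). ∎
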